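# Risk-Consistent Ridge Tuning with Few Observations per Parameter: Minimax Regret in Randomly Sampled Logit Models with Group Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge penalties matter most when there are few observations per parameter, and there the usual estimates of coefficient mean squared error (MSE) lose their justification. We study binary and multinomial logit models with $N$ i.i.d. observations and $O(N)$ parameters. The covariates have an arbitrary, unknown, well-conditioned sub-Gaussian distribution, the signal is bounded, and there may be of order $N$ group effects. We construct a selector whose coefficient MSE exceeds that of the best penalty above a floor $(\log N)^{-K}$ by at most $N^{-c/\log\log N}$. This rate is optimal up to the constant $c$, as a binary logit with group effects shows. If the group sizes in that example are fixed by design, no selector is risk consistent. The upper bound combines a leave-$k$-out risk estimate with a stability bound of growing order for the ridge estimator. A second selector has vanishing regret, above a vanishing floor and on bounded parameter spaces, for probit and for rare-outcome logit, Poisson and censored exponential duration models.

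## 1. Introduction

Nonlinear likelihood models are often fitted with only a few observations, or a few events, per parameter. The maximum likelihood estimator (MLE) may then be extreme or fail to exist, and ridge estimation is a standard remedy. A researcher who cares about the coefficients would like the penalty that minimizes their MSE. Cross-validation targets a different loss.

Iwasawa (2025) poses this problem for general nonlinear models. He proposes a plug-in version of Stein's unbiased risk estimate (SURE) and establishes oracle risk consistency when the dimension is fixed, the penalty is $O(1/N)$, and the MLE has sixteen moments. In that regime all candidate penalties have the same first-order risk. We ask whether the oracle can still be matched when the dimension $p$ is proportional to $N$, so that the penalty has a first-order effect.

There are three difficulties. First, the true coefficient vector enters the risk and cannot be estimated consistently. Second, a quadratic approximation to the likelihood is no longer accurate, and the covariate distribution is unknown. Third, observations used to evaluate a fit are also needed to compute it.

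We resolve these difficulties for logit models with $p=O(N)$, a bounded signal, well-conditioned sub-Gaussian covariates and, optionally, of order $N$ group effects. Penalties range over $[(\log N)^{-K},\infty]$ for any fixed $K$.

* Under random sampling, a selector attains the oracle coefficient risk up to $N^{-c/\log\log N}$ (Theorem 1). The bound concerns the exact MSE of the tuned estimator, including its extreme realizations. The MLE need not exist.
* For binary logit, no selector has worst-case regret below $N^{-C/\log\log N}$ on this class (Theorem 2(i)). The minimax regret thus vanishes, but more slowly than every power of $N$.
* If each group has a fixed number of observations, every selector has worst-case regret bounded away from zero (Theorem 2(ii)). Risk consistency therefore depends on the randomness of the design.

Theorem 3 gives a slower rate for other models, with the expected number of events in place of $N$.

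Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives two approximation results, and Section 5 the selectors and main theorems. Sections 6 and 7 discuss scope and open questions. All proofs are in the Appendix.

## 2. Related Literature

In Gaussian linear models, SURE (Stein, 1981) gives oracle guarantees for fixed designs (Li, 1986; Kneip, 1994). Extensions to nonlinear models such as Hansen (2016) and Iwasawa (2025) rely on asymptotic normality of the MLE.

For logit models with $p$ proportional to $N$, Sur and Candès (2019) and Salehi, Abbasi and Hassibi (2019) describe the estimation error under Gaussian covariates. The closest work on data-driven tuning is Bellec (2022), who estimates the correlation between a regularized estimator and the true index, again for Gaussian covariates. Chen, Liu and Mukherjee (2024) estimate linear and quadratic forms of the coefficients under Gaussian designs, or under independent-component designs with known covariance. Rahnama Rad and Maleki (2020) treat prediction error. We know of no published oracle guarantee for coefficient risk under general unknown designs in this regime, and of no matching lower bound.

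Several ingredients have precedents.

* Kong and Valiant (2018) combine polynomial approximation with U-statistics to estimate explained variance under unknown covariance. Their logit results require Gaussian covariates. Proposition 1 is a nonlinear counterpart, also related to Robins et al. (2008). It uses rooted trees as in Butcher (1963).
* The link between stability and the variance of cross-validation appears in Kale, Kumar and Vassilvitskii (2011).
* The first step in proving Proposition 2 is the leave-one-out argument of El Karoui (2018). Its extension to differences of growing order is our main technical contribution.
* The lower bound uses moment matching, as in Cai and Low (2011) and Wu and Yang (2016).
* That an ancillary design can affect what is achievable is known in other settings (Brown, 1990; Robins and Ritov, 1997).

## 3. Setup and Generalized Ridge Estimator

Let $Z_i=(X_i,Y_i)$, $i\le N$, be i.i.d. Here $X$ is a $p\times J$ matrix and the negative log-likelihood is $\ell(Y,X'\theta)$, with

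$$X'\theta=\alpha_G+W'\beta\in\mathbb R^J,\qquad \theta=(\alpha_1/\sqrt q,\dots,\alpha_q/\sqrt q,\ \beta).$$

The group label is $G\in\{1,\dots,q\}$, the covariate matrix $W$ is $d\times J$, and $p=qJ+d$. Either part may be absent. If $q=0$, we take $G$ constant. Put $\|\theta\|_*=\max_g|\alpha_g|+\|\beta\|$, which dominates the Euclidean norm $\|\theta\|$. The true value is $\theta_0$, and $\eta_0=X'\theta_0$.

**Notation.** Fix $J$ and a known $K\ge2$. Positive constants $c,C$ depend only on $(K,J)$. The letter $L$ denotes $(\log N)^C$, with $C$ changing from line to line. A known $\pi\in(0,1]$ gives the order of the event rate, and

$$n=N\pi,\qquad \kappa=1+p/n .$$

Let $\Theta$ be closed and convex. The target $\theta_H\in\Theta$ and weighting matrix $\Lambda$ are nonrandom, $\|\theta_H\|\le K$, and the singular values of $\Lambda$ lie in $[1/K,K]$. Define

$$\hat\theta_\lambda=\arg\min_{\theta\in\Theta}\Big\{\frac1N\sum_{i=1}^N\ell(Y_i,X_i'\theta)+\lambda\|\Lambda(\theta-\theta_H)\|^2\Big\},\qquad R(\lambda)=E\|\hat\theta_\lambda-\theta_0\|^2,$$

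with $\hat\theta_\infty=\theta_H$. Deleting the summands in a set $S$, while keeping the factor $1/N$, gives $\hat\theta_{\lambda,-S}$.

**Assumption 1 (design).** $\|\theta_0\|_*\le K$ and $E(XX')\succeq I/K$. For every unit vector $v$, $E\{\exp(|W'v|^2/K^2)\mid G\}\le2$. If $q>0$, then $P(G=g)\le K/q$ for all $g$.

The coordinates of $W$ may be dependent and uncentered, and their law may vary with $G$.

**Assumption 2 (working loss).** There is a known function $V(y,\eta)$, real and convex for $\eta\in\mathbb R^J$ and entire on $\mathbb C^J$, such that:

1. $|V(y,u+iv)|\le M(y)e^{K|u|+K|v|^2}$, where $E\{M(Y)\mid X\}$ and $\pi E\{M(Y)^2\mid X\}$ are at most $Ke^{K|\eta_0|}$;
2. $E\{\nabla V(Y,\eta_0)\mid X\}=0$;
3. $E\{\nabla^2V(Y,\eta)\mid X\}\succeq K^{-1}e^{-K|\eta|^2-K|\eta_0|^2}I$ for real $\eta$.

The working loss is used only to evaluate fits. Direct differentiation verifies Assumption 2 in the following examples, after enlarging $K$.

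**Example 1 (discrete choice).** In the logit model, $P(Y=j\mid X)/P(Y=0\mid X)=\pi e^{\eta_{0j}}$ for $j=1,\dots,J$. Use the exponential loss (cf. Friedman, Hastie and Tibshirani, 2000),

$$V=\sum_j\big(\pi^{-1}1\{y=j\}e^{-\eta_j/2}+1\{y=0\}e^{\eta_j/2}\big),\qquad M=J+\pi^{-1}1\{y\ne0\}.$$

For probit, take $\pi=1$ and $V=\int_0^\eta\Phi(t)\,dt-y\eta$.

**Example 2 (counts).** If $Y$ is Poisson with mean $\pi e^{\eta_0}$, take $V=e^\eta-y\eta/\pi$ and $M=1+y/\pi$.

**Example 3 (durations).** Let the hazard be $\pi e^{\eta_0}$, with conditionally independent censoring at a time in $[1/K,K]$. With observed time $t$ and event indicator $y$, take $V=te^\eta-y\eta/\pi$ and $M=K+y/\pi$.

The sharp results concern the following setting.

**Assumption 3 (proportional logit).** The model is the logit of Example 1, with $\pi=1$, $\Theta=\mathbb R^p$ and $p\le KN$. Either $q=0$ or $q\ge N/K$. The weighting matrix is $\Lambda=\mathrm{diag}(I_{qJ},\Lambda_\beta)$, and the penalty range is $\mathcal L_N=[(\log N)^{-K},\infty]$.

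## 4. Finite Sample Approximation

Up to a term free of $\lambda$, the loss is $\|\hat\theta_\lambda\|^2-2\theta_0'\hat\theta_\lambda$. Only the inner product is unknown. We first approximate $\theta_0$ by the mean of a known function of $k$ observations.

**Proposition 1.** *Under Assumptions 1 and 2, for each $k\le N$ there is an explicit symmetric kernel $h(Z_1,\dots,Z_k)\in\mathbb R^p$, depending only on $(V,K,J,k)$, with the following properties. Its mean $\bar\theta$ and its U-statistic $\tilde\theta=\binom Nk^{-1}\sum_{|S|=k}h(Z_S)$ satisfy*

$$\|\bar\theta-\theta_0\|\le Ce^{-ck},\qquad \mathrm{Cov}(\tilde\theta)\preceq\frac{(Ck\kappa)^{4k}}{n}I .$$

The kernel is given in (6). It comes from expanding a population ridge path around infinite penalty and continuing the series analytically to zero penalty. The vector $\tilde\theta$ may be far from $\theta_0$, but it is accurate in any fixed direction.

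The direction $\hat\theta_\lambda$ is not fixed. To control its dependence on the data, define the mixed difference

$$D_A\hat\theta_{\lambda,-S}=\sum_{B\subseteq A}(-1)^{|B|}\hat\theta_{\lambda,-(S\cup B)} .$$

**Proposition 2.** *Under Assumptions 1 and 3, let $N\ge C$ and $k\le\log N/(10\log\log N)$. For all $\lambda\in\mathcal L_N$ and disjoint sets $S,A$ with $|S|\le k$ and $1\le|A|\le k$,*

$$E\|D_A\hat\theta_{\lambda,-S}\|^2\le(L/N)^{|A|}.$$

Each further difference gains a factor of nearly $N^{-1/2}$, even though an observation can move its own fitted index by a constant.

## 5. Data-Driven Choice of Penalty Parameters

### 5.1 MSE-based Selector

Let $k=\lfloor c_0\log N/\log\log N\rfloor$ for a sufficiently small $c_0=c_0(K,J)$, and set

$$\hat R(\lambda)=\|\hat\theta_\lambda\|^2-2T_\lambda,\qquad T_\lambda=\binom Nk^{-1}\sum_{|S|=k}h(Z_S)'\hat\theta_{\lambda,-S}.$$

Deleting $S$ plays the role of the covariance correction in SURE. Let $\hat\lambda$ minimize $\hat R$ over the grid that divides the range $[0,(\log N)^K]$ of $1/\lambda$ into $\lceil N^{1/8}\rceil$ equal intervals.

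### 5.2 Risk Consistency of the Selector

**Theorem 1.** *Under Assumptions 1 and 3, for $N\ge C$,*

$$E\|\hat\theta_{\hat\lambda}-\theta_0\|^2\le E\inf_{\lambda\in\mathcal L_N}\|\hat\theta_\lambda-\theta_0\|^2+N^{-c/\log\log N}.$$

*If also $p\ge N/K$ and $\|\theta_0-\theta_H\|\ge1/K$, then*

$$\frac{E\|\hat\theta_{\hat\lambda}-\theta_0\|^2}{\inf_{\lambda\in\mathcal L_N}R(\lambda)}\le1+N^{-c/\log\log N}.$$

The oracle in the first display knows $\theta_0$, uses the full sample, and chooses its penalty after seeing the data.

### 5.3 Optimality and the Role of Random Sampling

**Theorem 2.** *Fix an integer $m$ with $1\le m\le K/2$. Consider the binary logit with $q=\lfloor N/m\rfloor$ group effects and no other covariates, with $\pi=1$, $\Theta=\mathbb R^q$, $\Lambda=I$ and $\theta_H=0$. For any selector $\check\lambda$ with values in $\mathcal L_N$, let*

$$\mathrm{Reg}=\sup_{\|\theta_0\|_*\le\log3}\Big\{E\|\hat\theta_{\check\lambda}-\theta_0\|^2-\inf_{\lambda\in\mathcal L_N}R(\lambda)\Big\}.$$

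*For $N\ge C$:*

*(i) If the labels are i.i.d. uniform, so that Assumptions 1 and 3 hold, then $\mathrm{Reg}\ge N^{-C/\log\log N}$.*

*(ii) If $N=mq$ and each group has exactly $m$ observations, then $\mathrm{Reg}\ge c$.*

For binary logit, Theorems 1 and 2(i) show that the minimax regret under Assumptions 1 and 3 is

$$N^{-\Theta(1/\log\log N)}.$$

Groups of size $m$ reveal only $m$ moments of the distribution of success probabilities, and these do not determine the best penalty. Random sampling produces some groups of size about $\log N/\log\log N$. This explains both the consistency and its rate.

### 5.4 Rare Outcomes and Other Models

**Assumption 4.** $\ell(y,\cdot)$ is convex and differentiable. For all $\theta\in\Theta$,

$$\|E\,X\nabla\ell(Y,X'\theta)\|\le K\pi,\qquad E\|X\nabla\ell(Y,X'\theta)\|^2\le K\pi p .$$

By (1) and (3) below, this holds in Examples 1–3, after enlarging $K$, whenever Assumption 1 holds and $\Theta$ is bounded in $\|\cdot\|_*$. For logit with $\pi=1$ it also holds on $\mathbb R^p$.

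Put $\varepsilon=1/\lceil e^{c_1\sqrt{\log n}}\rceil$ for a sufficiently small $c_1=c_1(K,J)$. Hold out a set $S$ of $\lceil\varepsilon^6N\rceil$ observations, and compute $\tilde\theta$ on $S$ with $k=\lceil C\log(1/\varepsilon)\rceil$. Let $\tilde\lambda$ minimize $\|\hat\theta_{\lambda,-S}-\tilde\theta\|$ over $\pi/\lambda\in\{j\varepsilon/\kappa:0\le j\le\varepsilon^{-2}\}$.

**Theorem 3.** *Under Assumptions 1, 2 and 4, for $n\ge C$ and every $p$,*

$$E\|\hat\theta_{\tilde\lambda}-\theta_0\|^2\le E\inf_{\lambda\ge\varepsilon(\pi+p/N)}\|\hat\theta_\lambda-\theta_0\|^2+Ce^{-c_1\sqrt{\log n}} .$$

The expected number of events must grow, but the number of events per parameter need not.

## 6. Practical Guidance

These results determine what is statistically possible. They are not a recommendation for small samples. The constants are large, and the first selector requires $\binom Nk$ fits per penalty, although the second requires only one.

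When $p\asymp N$, the natural scale of the penalty is a constant, so the floor in $\mathcal L_N$ is a vanishing fraction of that scale. We make no claim about penalties below the floor, or about weighting matrices estimated from the same data.

## 7. Conclusion

Under our design conditions and above the stated floor, the oracle coefficient risk of ridge logit is attainable with a bounded number of observations per parameter and an unknown covariate distribution. For binary logit we have determined the minimax regret up to the constant in its exponent, and shown that fixed designs admit no analogous guarantee.

Two questions remain open. Our lower bound uses group effects, so faster rates may hold when $q=0$. We also do not know whether the rate in Theorem 3 can be improved to that of Theorem 1.

## Appendix A. Preliminaries

Write $\|f\|_{(r)}=\max_g\{E(|f|^r\mid G=g)\}^{1/r}$. By Assumption 1, $X'v$ is sub-Gaussian given $G$ with scale $C\|v\|_*$. For $r\ge2$,

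$$\|X'v\|_{(r)}\le C\sqrt r\|v\|_*,\qquad \big\|\,\|X\|_F\big\|_{(r)}\le C\sqrt{rp},\tag{1}$$

$$E(|X'v|^2|f|)\le C\|v\|^2\|f\|_{(2)},\tag{2}$$

$$\|E(Xf)\|^2\le CE|f|^2,\qquad \|E(Xf)\|_*\le C\|f\|_{(2)}.\tag{3}$$

In (2) and (3), use $P(G=g)\le K/q$ for the group coordinates and Cauchy–Schwarz for the others.

We use the holomorphic implicit function theorem in the following quantitative form.

**(IFT)** Let $B\ge2$. Suppose $F(z,x)$ is holomorphic and bounded by $B$ for $\|z-z_0\|,\|x-x_0\|<1/B$, in arbitrary complex normed spaces of finite dimension. Suppose $F(z_0,x_0)=0$ and $\|\partial_xF(z_0,x_0)^{-1}\|\le B$. Then $F(z,x(z))=0$ has a holomorphic solution with $\|x(z)-x_0\|<1/B$ on $\|z-z_0\|<B^{-C}$, where $C$ is absolute. If $F$ is real at real arguments and $(z_0,x_0)$ is real, then $x(z)$ is real for real $z$.

Indeed, Cauchy's estimates make $x\mapsto x-\partial_xF(z_0,x_0)^{-1}F(z,x)$ a contraction on a ball whose radius is a fixed power of $1/B$.

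Next, let $a$ minimize $F$ and $b$ minimize $F+H$ over $\Theta$. If both functions are differentiable and $F+H$ is $\mu$-strongly convex, the two first-order conditions give

$$\|a-b\|\le\|\nabla H(a)\|/\mu.\tag{4}$$

Put $s=\pi/\lambda$, $f(\theta)=n^{-1}\sum_i\ell(Y_i,X_i'\theta)$ and $P(\theta)=\|\Lambda(\theta-\theta_H)\|^2$. The ridge estimator $\hat\theta(s)$ minimizes $sf+P$. With $\Gamma=\|\nabla f(\theta_H)\|$,

$$\|\hat\theta(s)-\hat\theta(s')\|\le C|s-s'|\Gamma .\tag{5}$$

For $s'=0$, apply (4) with $F=P$ and $H=sf$. For $0<s'<s$, apply it with $F=sf+P$ and $H=(s/s'-1)P$, which gives the bound $C(1-s'/s)\|\hat\theta(s)-\theta_H\|$. Under Assumption 4, $E\Gamma^2\le C\kappa$. The same statements hold after deleting observations.

## Appendix B. Proof of Proposition 1

**Step 1: the population path is bounded.** Let $\mathcal V(\theta)=EV(Y,X'\theta)$. On $\|\theta\|_*\le R$ we have $\nabla^2\mathcal V\succeq c(R)I$. To see this, apply Assumption 2(3) on the event where $|X'\theta|$ and $|\eta_0|$ are below a large constant. By (2), the complement contributes at most $\|v\|^2/(2K)$ to $E|X'v|^2$. Thus $\theta_0$ is the unique minimizer of $\mathcal V$.

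For $z\in[0,1]$, let $\theta(z)$ minimize $(1-z)\|\theta\|^2/2+z\mathcal V(\theta)$. Then $\theta(0)=0$ and $\theta(1)=\theta_0$. Comparison with $\theta_0$ gives $\|\theta(z)\|\le K$.

To bound each group effect, consider $\Psi_g(\alpha,\beta)=E\{V(Y,\alpha+W'\beta)\mid G=g\}$. It is convex, locally bounded and locally Lipschitz, uniformly in $g$, and it is minimized at $(\alpha_{0g},\beta_0)$. When $|\alpha-\alpha_{0g}|=1$ and $\beta=\beta_0$, it exceeds its minimum by at least $c$.

Suppose $|\alpha-\alpha_{0g}|=R\ge1$ and $\|\beta\|\le K$. Convexity, applied at the point a fraction $1/R$ of the way from the minimizer to $(\alpha,\beta)$, gives

$$\Psi_g(\alpha,\beta)-\min\Psi_g\ge R(c-C/R).$$

For $z>0$, optimality gives $\Psi_g(\alpha_g(z),\beta(z))\le\Psi_g(0,\beta(z))\le C$. Hence $\|\theta(z)\|_*\le C$.

**Step 2: the path is analytic.** The Jacobian $A=(1-z)I+z\nabla^2\mathcal V(\theta(z))$ satisfies $A\succeq cI$. So $Au=v$ implies $\|u\|\le C\|v\|_*$.

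Let $u^\beta$ be $u$ with its group coordinates set to zero. Since $A$ has no blocks linking different groups, $A_{gg}u_g=(v-Au^\beta)_g$. By (3), $\|Au^\beta\|_*\le C\|u\|$. Therefore $\|u\|_*\le C\|v\|_*$.

By Assumption 2(1), sub-Gaussianity and (3), $\nabla\mathcal V$ is holomorphic and bounded in $\|\cdot\|_*$ on a complex $\|\cdot\|_*$-ball of radius $c$ around each $\theta(z)$. Apply (IFT) to $(1-z)\theta+z\nabla\mathcal V(\theta)=0$. The local solutions agree with $\theta(z)$ on $[0,1]$, and hence with each other. Thus $\theta(z)$ extends holomorphically, with norm at most $C$, to the $3\delta$-neighborhood of $[0,1]$, for some $\delta=\delta(K,J)\le1/2$.

**Step 3: the kernel and its bias.** Set

$$\varphi(w)=-\delta\log\{1-(1-e^{-1-1/\delta})w\},\qquad w_0=\frac{1-e^{-1/\delta}}{1-e^{-1-1/\delta}}<1 .$$

On the unit disc, $-\delta\le\mathrm{Re}\,\varphi\le1+\delta$ and $|\mathrm{Im}\,\varphi|\le2\delta$. Also $\varphi(0)=0$ and $\varphi(w_0)=1$. So $\theta\circ\varphi$ has bounded Taylor coefficients, and its Taylor polynomial of degree $k$, evaluated at $w_0$, is within $Cw_0^k$ of $\theta_0$.

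With $t=z/(1-z)$, the path equation becomes $\theta=-t\nabla\mathcal V(\theta)$. Let $V_r(y)=\nabla^{r+1}V(y,0)/r!$, viewed as an $r$-linear map into $\mathbb R^J$. By Cauchy's estimate, its entries are at most $C(r+1)M(y)$.

Give each vertex of an ordered rooted tree $\mathcal T$ a different observation. If the root has observation $i$ and subtrees $\mathcal T_1,\dots,\mathcal T_r$, where $r\ge0$, define

$$h_{\mathcal T}=-X_iV_r(Y_i)[X_i'h_{\mathcal T_1},\dots,X_i'h_{\mathcal T_r}].$$

Matching powers of $t$ and using independence gives $\theta=\sum_{\mathcal T}t^{|\mathcal T|}Eh_{\mathcal T}$ as a power series. Let $t(w)=\varphi(w)/(1-\varphi(w))$. We take $h$ to be the symmetrization, in $k$ arguments, of

$$\sum_{|\mathcal T|\le k}\omega_{|\mathcal T|}h_{\mathcal T},\qquad \omega_l=\sum_{j\le k}w_0^j\,[w^j]\,t(w)^l ,\tag{6}$$

where $[w^j]$ extracts a Taylor coefficient. Its mean is the Taylor polynomial above, which proves the bias bound. Since $|t(w)|\le1$ for $|w|\le1/2$, we have $|\omega_l|\le2^{k+1}$.

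**Step 4: the variance.** Form $k$ folds of size $N_0=\lfloor N/k\rfloor$, and give each vertex of $\mathcal T$ its own fold. Let $u_{\mathcal T}$ be the average of $h_{\mathcal T}$ over all choices of one observation from each of these folds.

Say that $u$ has *size* at most $a$ if $\|Eu\|_*\le a$ and $\mathrm{Cov}(u)\preceq a^2I/n$. We claim that if the independent subtree averages $u_1,\dots,u_r$ have size at most one, then $u_{\mathcal T}$ has size at most $(Ck\kappa)^{r+1}$.

The vector $u_{\mathcal T}$ is a sum of $J^{r+1}$ averages, over the root fold, of terms $f(Y)x_0\prod_{j=1}^rx_j'u_j$. Here the $x_j$ are columns of $X$ and $|f|\le C(r+1)M$. Put $\zeta_j=|x_j'Eu_j|+\|x_j\|/\sqrt n$. Then $E\{(x_j'u_j)^2\mid X\}\le\zeta_j^2$, and $\|\zeta_j\|_{(8r)}\le C\sqrt{r\kappa}$ by (1). The bound on the mean follows from (3) and Hölder's inequality.

Fix a unit vector $v$. By (2) and Hölder's inequality, the expected variance of one average in direction $v$, given the $u_j$, is at most

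$$N_0^{-1}E\Big\{f^2(v'x_0)^2\prod_j\zeta_j^2\Big\}\le Ck(r+1)^2(Ck\kappa)^r/n .$$

Its conditional mean is a sum over $A\subseteq\{1,\dots,r\}$ of the orthogonal terms $\langle B_A,\bigotimes_{j\in A}(u_j-Eu_j)\rangle$, where

$$B_A=E\Big(f_A\bigotimes_{j\in A}x_j\Big),\qquad f_A=E(f\mid X)\,v'x_0\prod_{j\notin A}x_j'Eu_j .$$

For $A\ne\emptyset$, the variance of this term is at most $n^{-|A|}\|B_A\|_F^2$. Apply the first part of (3) in one tensor coordinate $j_0\in A$ and sum over the others. Together with (2), this gives

$$n^{-|A|}\|B_A\|_F^2\le\frac CnE\Big\{E(f\mid X)^2(v'x_0)^2\prod_{j\ne j_0}\zeta_j^2\Big\}\le C(r+1)^2(Ck\kappa)^r/n .$$

The claim follows. The numbers $r+1$ sum over the vertices to $2|\mathcal T|-1$, so by homogeneity $u_{\mathcal T}$ has size at most $(Ck\kappa)^{2k}$. There are at most $4^k$ trees, so $\sum\omega_{|\mathcal T|}u_{\mathcal T}$ obeys the same bound with a larger $C$. Averaging it over permutations of the sample gives $\tilde\theta$ and cannot increase the covariance. ∎

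## Appendix C. Proof of Proposition 2

**Step 1: reduction.** Call each group a *unit*. If $q=0$, each observation is a unit. With probability at least $1-e^{-\log^2N}$, no unit has more than $\log^2N$ observations. Condition on labels with this property.

A *state* of a unit is the subset of its observations that is retained. A *configuration* assigns a state to every unit. Its *depth* is the number of incomplete units.

Absorb the offset $X_i'\theta_H$ into the loss $\ell_i$, and change variables to $b=\Lambda_\beta(\beta-\beta_H)$, transforming $W$ accordingly. From now on, $W_g$ collects the covariate columns of unit $g$. With $s=1/\lambda\le L$, let $\psi_g$ be the gradient of the convex function

$$u\mapsto\min_a\Big\{\frac s2\sum_{i\text{ retained in }g}\ell_i(a+u_i)+\frac N{2q}|a|^2\Big\},$$

and let $a_g(u)$ be the minimizer. If $q=0$, omit $a$. In any configuration, the fitted group effect minus its target is $a_g(W_g'b)$, where

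$$b+N^{-1}\sum_gW_g\psi_g(W_g'b)=0.\tag{7}$$

The logit gradient is holomorphic and bounded on $|\mathrm{Im}\,\eta|\le1$. Apply (IFT) to $a+(sq/2N)\sum\nabla\ell_i(a+u_i)=0$, whose Jacobian is $\succeq I$. It shows that $a_g$ and $\psi_g$ are holomorphic and bounded by $L$ within distance $1/L$ of every real $u$.

We work on an event with two properties.

**(a)** $\|\sum_gW_gW_g'\|_{\rm op}\le CN$.

**(b)** For each unit $i$, $|W_i'v|\le L\|v\|$ for every $v$ in a prescribed list of $e^{L}$ vectors computed without the data of unit $i$.

Property (a) follows from the sub-Gaussian bound and a net of the sphere. Property (b) follows from independence and a union bound, taking its threshold to be a sufficiently large power of $\log N$. The vectors to which we apply (b) are indexed by a configuration of depth at most $\log^2N+2$, at most $k$ further units with states, and a covariate column. There are at most $e^L$ of them. The total failure probability is at most $Ce^{-\log^2N}$.

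**Step 2: changing one unit.** We show that changing the state of unit $i$ changes $W_l'b$ by at most $L/\sqrt N$ for each $l\ne i$.

It suffices to compare with the solution $b^0$ in which $i$ is empty. Put

$$C_l=\nabla\psi_l(W_l'b^0),\quad H=I+N^{-1}\sum_{l\ne i}W_lC_lW_l',\quad \Omega_{li}=W_l'H^{-1}W_i/N .$$

By (a) and (b), $\|\Omega_{li}\|\le L/\sqrt N$ for $l\ne i$. Brouwer's theorem gives a solution of $v=W_i'b^0-\Omega_{ii}\psi_i(v)$. Let $\tilde b=b^0-H^{-1}W_i\psi_i(v)/N$. Then $W_i'\tilde b=v$, and $|W_l'(\tilde b-b^0)|\le L/\sqrt N$ for $l\ne i$.

The left side of (7) at $\tilde b$ equals $N^{-1}\sum_{l\ne i}W_le_l$, with Taylor remainders $|e_l|\le L/N$. By (a), its norm is at most $L/N$. Strong convexity gives $\|b-\tilde b\|\le L/N$. Since $\|W_l\|_{\rm op}\le C\sqrt N$, the claim follows.

**Step 3: a norm that records all differences.** A *cube* consists of a base configuration, a set $Q$ of at most $k$ units called its *directions*, and an alternative state for each direction. Its vertices are configurations indexed by $\xi\in\{0,1\}^Q$. Its depth is the largest depth of a vertex.

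Expand a scalar, vector or matrix function on the cube as $f(\xi)=\sum_{U\subseteq Q}f_U\prod_{j\in U}\xi_j$. Define

$$\|f\|_\rho^2=\sum_U\Big(\frac{\rho^{|U|}}{|U|!}\Big)^2\|f_U\|_F^2,\qquad [f]_\rho=\|f-f(0)\|_\rho .$$

For $\rho\ge k^2$ we claim that

$$\|fg\|_\rho\le3\|f\|_\rho\|g\|_\rho.\tag{8}$$

Write $w_U=\rho^{|U|}/|U|!$. Since $(fg)_U=\sum_{A\cup B=U}f_Ag_B$, Cauchy–Schwarz reduces (8) to $\sum_{A\cup B=U}\{w_U/(w_Aw_B)\}^2\le9$. Let $|U|=r$, $|A\cap B|=o$ and $|A\setminus B|=a$. The ratio of weights is at most $(k/\rho)^o\binom{r-o}a^{-1}$, and there are at most $(k^o/o!)\binom{r-o}a$ such pairs. The sum is therefore at most

$$\sum_o\frac{(k^3/\rho^2)^o}{o!}\sum_a\binom{r-o}a^{-1}\le3e<9 .$$

Let $F$ be $\psi_g$, its Jacobian, or $a_g$, in a fixed state. By (8), its power series at a real point $u$ can be evaluated at cube functions. When $\|v\|_\rho\le1/L$ for a sufficiently large $L$, this gives

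$$\|F(u+v)-F(u)\|_\rho\le L\|v\|_\rho,\qquad\|F(u+v)-F(u)-\nabla F(u)v\|_\rho\le L\|v\|_\rho^2.\tag{9}$$

The series represents $F$ at each vertex, because (8), applied to powers, bounds each coordinate of $v(\xi)$ by $3\|v\|_\rho$.

Applying (a) to each coefficient gives

$$\Big\|N^{-1}\sum_lW_lf_l\Big\|_\rho^2\le\frac CN\sum_l\|f_l\|_\rho^2,\qquad\sum_l\|W_l'f\|_\rho^2\le CN\|f\|_\rho^2.\tag{10}$$

Finally, the definition gives, for $j\in Q$,

$$\|f\|_\rho\le3\rho\max_{e\in\{0,1\}}\|f|_{\xi_j=e}\|_\rho,\qquad\|f|_{\xi_j=1}-f|_{\xi_j=0}\|_\rho\le(k/\rho)[f]_\rho.\tag{11}$$

**Step 4: a self-improving inequality.** Let $B(m,\rho)$ be the maximum of $[W_l'b]_\rho$ over cubes of depth at most $m$ and units $l\notin Q$. Fix $m\le\log^2N$ and $\rho\ge k^2$. Write $B=B(m+1,\rho)$ and $\tau=\rho/\sqrt N$.

We show that there is a fixed power $L_1$ of $\log N$ with the following property. If $B,\tau\le1/L_1$, then

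$$[\hat\theta_\lambda]_\rho\le L_1\tau\ \text{ on all cubes of depth at most }m+1,\tag{12}$$

$$B(m,\rho)\le L_1(\tau+B^2).\tag{13}$$

We drop the subscript $\rho$, and write $\psi_l$ also for the cube function $\psi_l(W_l'b)$.

*Proof of (12).* For $j\in Q$, each face $\xi_j=e$ is a cube in which $j$ is not a direction. So (9) and (11) give $\|\psi_j\|\le L\rho$. For $l\notin Q$, (9) gives

$$\psi_l-\psi_l(0)=C_lW_l'(b-b(0))+e_l,\qquad C_l\succeq0,\quad\|e_l\|\le LB[W_l'b].$$

Subtract (7) at the base vertex and move the linear terms to the left. By (10), $[b]\le L\tau+LB[b]$, so $[b]\le L\tau$. In the same way, $\|a_j\|\le L\rho$ for $j\in Q$, and $[a_l]\le L[W_l'b]$ otherwise. Since $q\ge N/K$ when groups are present, (10) yields (12).

*Proof of (13).* Fix a cube of depth at most $m$ and a unit $i\notin Q$. Let $b^0$ be the solution on the parallel cube in which $i$ is empty, and put $\Delta=b-b^0$. Below, $l$ ranges over units outside $Q\cup\{i\}$. Define

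$$C_l=\nabla\psi_l(W_l'b^0(0)),\qquad H=I+N^{-1}\sum_lW_lC_lW_l',$$

and define $\Omega$ from this $H$ as in Step 2. The matrix $H$ does not involve the data of unit $i$. Subtracting the two versions of (7) gives

$$H\Delta=-N^{-1}\Big(W_i\psi_i+\sum_{j\in Q}W_j\chi_j+\sum_lW_lr_l\Big),\tag{14}$$

where $\chi_j=\psi_j(W_j'b)-\psi_j(W_j'b^0)$ and

$$r_l=E_lW_l'\Delta,\qquad E_l=\int_0^1\nabla\psi_l\big(W_l'(b^0+t\Delta)\big)\,dt-C_l .$$

First we bound $\chi_j$. On a face $\xi_j=e$, the function $W_j'\Delta$ is the difference in direction $i$ of $W_j'b$ on a cube with directions $(Q\setminus\{j\})\cup\{i\}$. That cube has at most $k$ directions and depth at most $m+1$. By (11), the difference has norm at most $kB/\rho$. Writing $\chi_j$ as an averaged Jacobian times $W_j'\Delta$, we get $\|\chi_j|_{\xi_j=e}\|\le LB/\rho$ from (8) and (9). Hence $\|\chi_j\|\le LB$ by (11).

Next, Step 2 and (9) give $\|E_l\|\le L([W_l'b]+[W_l'b^0]+N^{-1/2})$. Using (10) and the bounds $[b],[b^0]\le L\tau$,

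$$\max_l\|E_l\|\le L(B+\tau),\qquad\sum_l\|E_l\|^2\le LN\tau^2 .$$

Put $r=(\sum_l\|r_l\|^2)^{1/2}$. Split $\Delta$ into $\Delta(0)$ and $\Delta-\Delta(0)$. Apply Step 2 to the first part, and (8) and (10) to the second:

$$r\le L\tau+L(B+\tau)\sqrt N[\Delta].$$

Since $[\psi_i]\le LB$, equation (14) gives $\sqrt N[\Delta]\le L(B+r)$. For $B,\tau\le1/L_1$ with $L_1$ large, these two inequalities imply $r\le L(\tau+B^2)$.

Now multiply (14) by $W_i'H^{-1}$:

$$W_i'b+\Omega_{ii}\psi_i=W_i'b^0-\sum_{j\in Q}\Omega_{ij}\chi_j-\sum_l\Omega_{il}r_l .$$

We bound the three terms on the right.

* Property (b), applied to the coefficients of $b^0$, gives $[W_i'b^0]\le L[b^0]\le L\tau$.
* Property (b) gives $\|\Omega_{ij}\|\le L/\sqrt N$, so the first sum has norm at most $L\tau$.
* Property (a) bounds the norm of the second sum by $Cr$.

Let $v=W_i'(b-b(0))$ and $C_i=\nabla\psi_i(W_i'b(0))$. Linearizing $\psi_i$ by (9), we obtain $\|(I+\Omega_{ii}C_i)v\|\le L(\tau+B^2)$. For positive semidefinite $\Omega$ and $C$,

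$$(I+\Omega C)^{-1}=I-\Omega^{1/2}(I+\Omega^{1/2}C\Omega^{1/2})^{-1}\Omega^{1/2}C .$$

So $(I+\Omega_{ii}C_i)^{-1}$ has norm at most $L$, and (13) follows.

**Step 5: iteration.** Put $\delta_1=1/(4L_1)$ and $\rho_*=\sqrt N/(16L_1^2)$. By Step 2, for $l\notin Q$ the coefficient of $W_l'b$ at $U\ne\emptyset$ is at most $2^{|U|}L/\sqrt N$. Therefore

$$B(\lfloor\log^2N\rfloor,k^2)\le(3k^2)^kL/\sqrt N\le LN^{-3/10}\le\delta_1 .$$

If $B(m+1,\rho)\le\delta_1$ and $k^2\le\rho\le\rho_*$, then (13) gives $B(m,\rho)\le\delta_1/2$. Since cubes have at most $k$ directions, $B(m,2^{1/k}\rho)\le\delta_1$.

At most $k\log_2N=o(\log^2N)$ iterations reach $\rho_*$, and each lowers the depth by one. So (12) holds at $\rho_*$ for all cubes of depth at most $2k$. On such a cube with $t\ge1$ directions, the top coefficient of $\hat\theta_\lambda$ has norm at most

$$L\,t!\,\rho_*^{-t}\le(L/\sqrt N)^t .$$

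**Step 6: from units to observations.** Suppose that $A$ meets $t$ units. Let $A_g$ be its part in unit $g$, and let $\mathsf d_B$ denote deletion of $B$. Within each unit that $A$ meets,

$$\sum_{B\subseteq A_g}(-1)^{|B|}\mathsf d_B=\sum_{\emptyset\ne B\subseteq A_g}(-1)^{|B|}(\mathsf d_B-I).$$

So $D_A\hat\theta_{\lambda,-S}$ is a signed sum of at most $2^{|A|}$ top coefficients of the kind just bounded.

If $q=0$, then $t=|A|$. Otherwise, the probability that $A$ meets exactly $t$ units is at most $2^{|A|}(kK/q)^{|A|-t}$. Summing over $t$, the good event contributes at most $(L/N)^{|A|}$.

By (5), (1) and boundedness of the logit gradient, every fit has fourth moment at most $N^C$. The complementary event therefore contributes at most $4^kN^Ce^{-\frac12\log^2N}\le N^{-k}$. ∎

## Appendix D. Proof of Theorem 1

The decomposition of Hoeffding (1948) gives $h(Z_S)=\bar\theta+\sum_{\emptyset\ne A\subseteq S}h_{|A|}(Z_A)$, where $h_a$ has mean zero in each argument. It also gives

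$$\mathrm{Cov}(\tilde\theta)=\sum_{a=1}^k\binom ka^2\binom Na^{-1}\mathrm{Cov}(h_a).$$

By Proposition 1,

$$\binom ka^2\mathrm{Cov}(h_a)\preceq(Ck)^{4k}N^{a-1}I.\tag{15}$$

Fix $\lambda$ and suppress it. Write $T=T_0+\sum_{a\ge1}\binom kaT_a$. Here $T_0$ averages $\bar\theta'\hat\theta_{-S}$, and $T_a$ averages $h_a(Z_A)'\hat\theta_{-S}$ over pairs $A\subseteq S$ with $|A|=a$ and $|S|=k$. Deleting one observation at a time and using Proposition 2 gives $E(T_0-\bar\theta'\hat\theta)^2\le L/N$.

For two such pairs $(A,S)$ and $(A',S')$, consider

$$E\big[\{h_a(Z_A)'\hat\theta_{-S}\}\{h_a(Z_{A'})'\hat\theta_{-S'}\}\big].\tag{16}$$

The second factor has mean zero in $Z_i$ for each $i\in A'$. If $A'\setminus A$ meets $S$, the first factor is free of one such $Z_i$, so (16) is zero. The same holds if $A\setminus A'$ meets $S'$.

Otherwise, we may replace $\hat\theta_{-S}$ by $D_{A'\setminus A}\hat\theta_{-S}$, because every added term is free of some $Z_i$ with $i\in A'$. The first factor still has mean zero in each $Z_i$ with $i\in A$. So we may also replace $\hat\theta_{-S'}$ by $D_{A\setminus A'}\hat\theta_{-S'}$.

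In each factor, the difference is independent of the kernel that multiplies it. Let $o=|A\cap A'|$. Cauchy–Schwarz and Proposition 2 bound the absolute value of (16) by

$$L(L/N)^{a-o}\|\mathrm{Cov}(h_a)\|_{\rm op}.$$

For $o=a$ we use $E\|\hat\theta_{-S}\|^2\le L$, which follows from (5).

The fraction of pairs with overlap $o$ is at most $(k^2/N)^o$. Thus (15) gives $\binom ka^2ET_a^2\le L^k/N$. Consequently, for small $c_0$,

$$E(T_\lambda-\bar\theta'\hat\theta_\lambda)^2\le L^k/N\le N^{-1/2}.$$

By (5), $E\sup_{\lambda\in\mathcal L_N}\|\hat\theta_\lambda\|^2\le L$. Summing the last bound, in root form, over the grid and adding the bias from Proposition 1,

$$E\max_{\rm grid}\big|\hat R(\lambda)+\|\theta_0\|^2-\|\hat\theta_\lambda-\theta_0\|^2\big|\le CN^{-1/8}+Le^{-ck}.$$

The expected regret on the grid is at most twice this. By (5), restricting the oracle to the grid costs at most $LN^{-1/8}$. Our choice of $k$ gives the first claim.

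For the ratio, it suffices to show that $R(\lambda)\ge1/L$ for all $\lambda$. This is clear for $\lambda=\infty$. Otherwise let $F$ be the penalized objective. The Fisher information $\mathcal I$ satisfies $\mathcal I\succeq cI$, by the curvature argument in Step 1 of Appendix B. Hence

$$E\|\nabla F(\theta_0)\|^2=4\lambda^2\|\Lambda'\Lambda(\theta_0-\theta_H)\|^2+\mathrm{tr}(\mathcal I)/N\ge c(1+\lambda)^2 .$$

On the good event of Appendix C, $\|\nabla^2F\|_{\rm op}\le L(1+\lambda)$ everywhere, so

$$\|\nabla F(\theta_0)\|\le L(1+\lambda)\|\hat\theta_\lambda-\theta_0\|.$$

By Cauchy–Schwarz, the complementary event contributes only $o(1)(1+\lambda)^2$ to $E\|\nabla F(\theta_0)\|^2$. Thus $R(\lambda)\ge1/L$. ∎

## Appendix E. Proof of Theorem 2

Put $t=q/(2N\lambda)$. It ranges over $[0,t_{\max}]$, where $t_{\max}\to\infty$ and $t_{\max}\le L$. A group with $r$ observations and $y$ successes has the fitted effect $a_t(r,y)$ that solves

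$$a=t\{y-r\,\mathrm{expit}(a)\}.$$

Differentiation gives $|a_t|\le tr$, $|\partial_ta_t|\le r$ and $|\partial_t^2a_t|\le C(1+t)r^3$. In both designs, the size $r$ of a given group satisfies $E4^r\le C$ and $P(r=m)\ge c$.

In case (i), take $j=\lceil6\log N/\log\log N\rceil$, so that $P(r\ge j)\le(2m)^j/j!\le N^{-5}$. In case (ii), take a sufficiently large constant $j>m$.

Let $\nu$ be uniform on $[1/4,1/3]$, and let $P_j$ be the Legendre polynomial of degree $j$ on this interval, with $\max|P_j|=1$. Draw the success probabilities $\mu_g$ independently from $\nu_\pm=(1\pm P_j)\nu$, where one uniform random sign is shared by all groups. Define

$$R_\pm(t)=E_{\nu_\pm}\big[\{a_t(r,y)-\mathrm{logit}\,\mu\}^21\{r<j\}\big]=R_0(t)\pm\Delta(t),$$

where $R_0$ is the same expectation under $\nu$.

**The selector's risk.** On the event that all group sizes are below $j$, each group's likelihood is a polynomial orthogonal to $P_j$. In the contribution of group $g$ to the Bayes risk on this event, integration removes $P_j(\mu_l)$ for every $l\ne g$. Averaging over the sign then removes $P_j(\mu_g)$. So the Bayes risk on this event equals that under the product prior $\nu^{\otimes q}$.

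Under that prior, the posterior loss at $t$ is $\sum_{r<j,\,y}\hat f(r,y)\varrho_t(r,y)$. Here $\hat f(r,y)$ is the fraction of groups with data $(r,y)$, and $\varrho_t(r,y)\le L$ is the posterior loss of one such group. Replacing $\hat f$ by its mean gives $R_0(t)$.

Each label, each outcome innovation and each $\mu_g$ affects at most two groups. The Efron–Stein inequality therefore gives $\mathrm{Var}\,\hat f(r,y)\le C/N$. There are at most $j^2$ pairs $(r,y)$. Hence every selector has Bayes risk at least

$$\min_{t\ge0}R_0(t)-L/\sqrt N.\tag{17}$$

**The oracle's risk.** We have

$$R_0'(0)=-2E(r1\{r<j\})\int(\mu-\tfrac12)\,\mathrm{logit}\,\mu\,d\nu\le-c.$$

Also $R_0(t)\to\infty$ as $t\to\infty$, uniformly in $N$ and $j$, because $a_t(m,0)\to-\infty$. The first two derivatives of $R_0$ and $\Delta$ are uniformly bounded on compact sets. So a minimizer $t_*$ of $R_0$ lies in $[c,C]$.

For $|u|\le c$, Taylor's theorem gives

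$$\tfrac12\{R_+(t_*-u)+R_-(t_*+u)\}\le R_0(t_*)-u\Delta'(t_*)+Cu^2 .$$

Take $u$ to be a small multiple of $\Delta'(t_*)$. Groups with $r\ge j$ contribute at most $1/N$. So the prior mean of $\inf_\lambda R(\lambda)$ is at most

$$R_0(t_*)-c\Delta'(t_*)^2+1/N.\tag{18}$$

**The size of the gap.** By orthogonality, $\Delta'(t_*)=-2\int fP_j\,d\nu$, where

$$f(\mu)=b(\mu)\,\mathrm{logit}\,\mu,\qquad b(\mu)=E\{\partial_ta_{t_*}(r,y)1\{r<j\}\mid\mu\}.$$

The polynomial $b$ is bounded by $E(r3^r)\le C$ on the complex unit disc. Moreover $b(0)\le-c$, since $\partial_ta_t(r,0)<0$ for $r\ge1$, $t_*\le C$ and $P(r=m)\ge c$.

Apply Cauchy's formula on the disc $|z-\mu|\le1/2$, cut along the negative real axis. Uniformly for $\mu\in[1/4,1/3]$,

$$(-1)^{j-1}\frac{f^{(j)}(\mu)}{j!}=\int_0^{1/2-\mu}\frac{b(-x)\,dx}{(\mu+x)^{j+1}}+O(2^j)=\frac{b(0)+O(1/j)}{j\mu^j}.$$

For $j\ge C$, this has constant sign and modulus at least one. Rodrigues' formula and $j$ integrations by parts give

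$$\Big|\int fP_j\,d\nu\Big|=12^j\Big|\int\frac{f^{(j)}(\mu)}{j!}(\mu-\tfrac14)^j(\tfrac13-\mu)^j\,d\nu\Big|\ge e^{-Cj}.$$

Subtracting (18) from (17) yields $\mathrm{Reg}\ge e^{-Cj}-L/\sqrt N$. The two choices of $j$ give (i) and (ii). ∎

## Appendix F. Proof of Theorem 3

The parameter $s=\pi/\lambda$ ranges over $[0,1/(\varepsilon\kappa)]$. The oracle's error is at most $\|\theta_H-\theta_0\|\le2K$ in every sample. It therefore suffices to show that

$$\|\hat\theta_{\tilde\lambda}-\theta_0\|-\inf_\lambda\|\hat\theta_\lambda-\theta_0\|$$

has root mean square at most $C\varepsilon$.

If $\kappa>\varepsilon^{-4}$, then (5) gives $E\sup_s\|\hat\theta(s)-\theta_H\|^2\le C\varepsilon^2$, which is enough. Assume now that $\kappa\le\varepsilon^{-4}$. By (5), restricting the oracle to the grid $s_j=j\varepsilon/\kappa$ costs at most $C\varepsilon$ in root mean square.

Let $a_j$ be the fit at $s_j$ without the held-out set $S$. It is independent of $Z_S$. By (4) and Assumption 4,

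$$E\|\hat\theta(s_j)-a_j\|^2\le Cs_j^2E\Big\|n^{-1}\sum_{i\in S}X_i\nabla\ell(Y_i,X_i'a_j)\Big\|^2\le Cs_j^2\varepsilon^6\kappa\le C\varepsilon^4 .$$

Summing over the grid gives $E\max_j\|\hat\theta(s_j)-a_j\|^2\le C\varepsilon^2$.

Apply Proposition 1 on $S$, where the effective sample size is at least $\varepsilon^6n$. For small $c_1$ and large $n$,

$$\|\bar\theta-\theta_0\|\le C\varepsilon,\qquad\mathrm{Cov}(\tilde\theta)\preceq n^{-1}e^{C\log^2(1/\varepsilon)}I\preceq\varepsilon^4I .$$

Let $d_j=\|a_j-\bar\theta\|$ and $\zeta=\max_j|(a_j-\bar\theta)'(\tilde\theta-\bar\theta)|/d_j$, with $0/0=0$. By independence, $E\zeta^2\le2\varepsilon^2$.

Expanding the selection criterion shows that the selected index $\hat\jmath$ satisfies $d_{\hat\jmath}^2\le d_j^2+2\zeta(d_{\hat\jmath}+d_j)$ for every $j$. Hence $d_{\hat\jmath}\le d_j+2\zeta$, and

$$\|a_{\hat\jmath}-\theta_0\|\le\min_j\|a_j-\theta_0\|+2\|\bar\theta-\theta_0\|+2\zeta .$$

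Replacing each $a_j$ by $\hat\theta(s_j)$ completes the proof. ∎
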